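# Minimax Optimization with Scalar Players: Harder than Minimization, Easier than Fixed Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether low dimension alone makes a minimax problem behave like a minimization problem. The basic case is a smooth nonconvex-nonconcave objective with one scalar variable per player. Finding a stationary point to high accuracy is known to be hard for CLS, the class of smooth minimization, and to lie in PPAD, the class of Brouwer fixed points. We prove that the problem is complete for neither class under black-box reductions. First, it has no merit function that can be evaluated and decreased with few queries, even with derivatives of all orders. Second, it does have a merit function once exact line search in one variable is allowed, namely the length of a persistence bar. A switching lemma then rules out black-box PPAD-hardness. Both separations are exponential.

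## CCS CONCEPTS

• **Mathematics of computing → Mathematical optimization**; • **Theory of computation → Complexity classes**.

## KEYWORDS

Minimax Optimization, Merit Functions, PPAD, PLS, Persistence

## 1 INTRODUCTION

We look for first-order stationary points of

$$\min_{\mathbf x\in[0,1]^{n_x}}\ \max_{\mathbf y\in[0,1]^{n_y}} f(\mathbf x,\mathbf y),\tag{1}$$

where $f$ is smooth. Liu, Bi, Luo and Lui [17] observed that the maximizing variable is a single scalar in models such as AUC maximization. For strongly-convex-strongly-concave (SCSC) objectives, they showed that treating the small block exactly recovers the local quasi-Newton rates of minimization. It is natural to ask how much of this resemblance to minimization comes from dimension rather than convexity.

The cleanest test drops convexity and takes $n_x=n_y=1$. We call this the *planar problem*. Grid search solves it in $\mathrm{poly}(1/\epsilon)$ time, so the relevant size parameter is $\log(1/\epsilon)$. Three complexity classes are involved. PLS contains the problems solved by decreasing an efficiently computable merit function. PPAD contains those that reduce to Brouwer's theorem. Their intersection CLS captures stationary points of smooth minimization [11].

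The planar problem lies in PPAD [9], and Kalavasis et al. [14] recently proved it CLS-hard. One would expect it to be complete for one of the two. We show that neither completeness result has a black-box proof.

- **There is no local merit function.** Every descent scheme for the planar problem needs $\epsilon^{-\Omega(1)}$ queries for a *single* step or merit evaluation (Theorem 5.3). Hence the problem has no black-box reduction to smooth minimization in any dimension.
- **Exact line search creates a merit function.** With global line search on a grid in one variable, there is a descent scheme using $O(\log(1/\epsilon))$ calls per step (Theorem 4.4).
- **Fixed points cannot be embedded.** No black-box reduction proves the planar problem PPAD-hard (Theorem 4.5). This remains true in higher dimensions if the objective is SCSC apart from one coordinate per player (Corollary 4.6).

Table 1 compares these results with earlier ones. Our separations are unconditional statements about queries. Excluding arbitrary polynomial-time reductions would imply $\mathrm P\ne\mathrm{NP}$, and we do not claim that.

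**Table 1: Complexity of finding a stationary point of (1).**

| Dimensions | Access to $f$ | Result | Reference |
|---|---|---|---|
| both growing | values, gradients | PPAD-complete | [3, 9] |
| $1+1$ | gradients only | PPAD-complete | [20] |
| $1+1$ | values, gradients | CLS-hard, in PPAD | [9, 14] |
| $1+1$ | values, all derivatives | not in PLS (black-box) | Theorem 5.3 |
| $1+1$ | values, gradients | not PPAD-hard (black-box) | Theorem 4.5 |
| $1+1$ | values, grid line search | in PLS | Theorem 4.4 |

*Paper Organization.* Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents bar descent and the separation from PPAD. Section 5 gives the separation from PLS. Two calculations are placed in the appendix.

## 2 NOTATION AND PRELIMINARIES

Let $\epsilon=2^{-b}$ for a positive integer $b$. A point $(\mathbf x,\mathbf y)$ is *$\epsilon$-stationary* if all feasible $\mathbf x',\mathbf y'$ satisfy

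$$\langle\nabla_{\mathbf x}f(\mathbf x,\mathbf y),\mathbf x'-\mathbf x\rangle\ge-\epsilon,\qquad \langle\nabla_{\mathbf y}f(\mathbf x,\mathbf y),\mathbf y'-\mathbf y\rangle\le\epsilon .$$

**Assumption 2.1.** We have $|f|\le1$, and $\nabla f$ is 1-Lipschitz.

**Assumption 2.2.** Write $\mathbf x=(x_1,\bar{\mathbf x})$ and $\mathbf y=(y_1,\bar{\mathbf y})$. For some $\mu\in(0,1]$, the function $f$ is $\mu$-strongly convex in $\bar{\mathbf x}$ and $\mu$-strongly concave in $\bar{\mathbf y}$.

Assumption 2.2 is vacuous for the planar problem. The oracle is deterministic and returns $f$ and $\nabla f$ to a requested precision.

**Definition 2.3.** A *descent scheme with $d$ queries* consists of a set of states, an initial state $v_0$, and two deterministic procedures that each make at most $d$ queries to $f$. The first computes a merit $\Psi_f(v)\in[0,\infty]$, with $\Psi_f(v_0)<\infty$. The second is the *step*. For every admissible $f$ and every state $v$ of finite merit, it returns either an $\epsilon$-stationary point or a state $v'$ with $\Psi_f(v')\le\Psi_f(v)-1$.

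States may hold momentum, Hessian estimates or any other data. Neither the computation nor the number of steps is limited. For minimization, projected gradient descent is such a scheme, with a multiple of $f+1$ as its merit. A black-box reduction to PLS gives a scheme with $d=\mathrm{poly}(b)$.

The search problem $\mathrm{PHP}_m$ has $m+1$ pigeons and $m$ holes. Its input assigns a hole to each pigeon and a pigeon to each hole, and a query reads one assignment. A solution is a pigeon or hole whose assignment is not reciprocated. This problem is complete for PPAD under black-box reductions, with size parameter $\log m$ [2, 6].

**Definition 2.4.** A *reduction from $\mathrm{PHP}_m$ of depth $d$ and precision $\eta$* assigns an admissible function $f_I$ to every input $I$ and provides two decision trees of depth at most $d$ for every point $\mathbf z$. The first computes $f_I(\mathbf z)$ with error at most $\eta$. The second returns a solution of $I$ whenever $\mathbf z$ is $\epsilon$-stationary for $f_I$.

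A black-box proof of PPAD-hardness gives such reductions for every $\eta$, with $b=\mathrm{poly}(\log m)$ and $d=\mathrm{poly}(\log m,\log(1/\eta))$.

## 3 RELATED WORK

### 3.1 Minimax Problems in Low and High Dimension

For convex-concave problems, a small block can be handled by exact second-order information [17] or by cutting planes [12, 13].

Without convexity, Daskalakis et al. [9] proved PPAD-hardness under coupled constraints. Bernasconi and Castiglioni [3] extended it to product constraints, and Bernasconi et al. [4] proved an exponential query lower bound. Both players have growing dimension in [3, 4].

In the plane, Kalavasis et al. [14] proved CLS-hardness and a deterministic $\Omega(\epsilon^{-1/2})$ query lower bound. Bounds on the total number of queries do not separate the classes above, since complete problems for each of them need exponentially many queries. The PPAD-completeness result of [20] concerns instances that supply only the gradient. Function values are essential in our Section 4.

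### 3.2 Persistence and Black-Box Separations

Our bars are the persistence pairs of Edelsbrunner et al. [10], described through windows as in Biswas et al. [5]. Their behavior in one-parameter families is studied in [7, 8]. What we add is a descent rule based on the signs of the other player's derivative.

Nguyen and Cook [18] showed that the Jordan curve theorem for parametrized grid curves can be proved without counting. This suggested that function values might remove the counting from planar minimax as well. Buresh-Oppenheim and Morioka [6] derived black-box separations from proof complexity lower bounds. The adversary in Section 5 plays a version of the width game of [1]. Its use of hidden witnesses follows the idea behind colored local search [16].

We use one external theorem. A partial matching $\sigma$ between pigeons and holes answers each query about a matched vertex by its partner. It *determines* a computation if it answers all of that computation's queries.

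**Lemma 3.1** (matching switching lemma [15, 19, 21]). *Let $m$ be sufficiently large and $r\le m^{1/10}$. Consider at most $2^r$ families $\mathcal D$, each consisting of partial matchings with at most $r$ edges. There are a partial matching $\rho$ leaving at least $m^{1/6}$ holes free, and a decision tree of depth at most $2r$ for each $\mathcal D$, with the following property. If a matching $\sigma\supseteq\rho$ determines the tree, then the tree either returns a member of $\mathcal D$ contained in $\sigma$, or correctly reports that no matching extending $\sigma$ contains a member of $\mathcal D$.*

## 4 BAR DESCENT

We regard $y$ as time and follow the local extrema of $f(\cdot,y)$. Away from stationary points, each extremum is either rising or falling. The method follows a shrinking pair of extrema forward in time and a growing pair backward in time. In both cases the pair gets shorter.

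### 4.1 Algorithms

**Bars.** An *array* is a finite sequence $A$ of distinct reals whose first entry is the smallest and whose last entry is the largest. A *peak* is an interior position above both neighbors, and a *pit* is one below both.

A pair $(p,q)$ with $A(p)>A(q)$ is a *bar* if there are positions $l,r$ such that:

- $l,p,q,r$ occur in this order, from left to right or from right to left;
- $A(l)<A(q)$ and $A(r)>A(p)$;
- all entries strictly between positions $l$ and $r$ lie in $[A(q),A(p)]$.

Then $p$ is a peak, $q$ is a pit, and the *length* of the bar is $A(p)-A(q)$. An *interval query* returns the positions of the largest and smallest entries in an interval.

**Lemma 4.1.** *Every peak or pit belongs to exactly one bar. In an array with $n$ entries, its partner can be found with $O(\log n)$ entry and interval queries.*

*Proof.* Let $p$ be a peak, and let $J$ be the largest interval around $p$ on which $A\le A(p)$. Let $q_1,q_2$ minimize $A$ on the two sides of $J\setminus\{p\}$, with $A(q_1)>A(q_2)$.

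The side of $q_1$ contains neither end of the array. So it is followed by a position $r$ with $A(r)>A(p)$. On the other side, let $l$ be the position nearest to $p$ with $A(l)<A(q_1)$. These positions show that $(p,q_1)$ is a bar.

Conversely, suppose $(p,q)$ is a bar with witnesses $l,r$. One side of $J\setminus\{p\}$ consists of the positions between $p$ and $r$ and has its minimum at $q$. The other side contains $l$. Hence $q=q_1$.

Binary search finds $J$, and two more interval queries find $q_1,q_2$. For pits, reverse the array and negate its entries. □

Suppose each position also has a sign $s(i)\in\{+,-\}$. A bar $(p,q)$ is *shrinking* if $s(p)=-$ and $s(q)=+$. It is *growing* if $s(p)=+$ and $s(q)=-$.

**The sweep.** Put $N=32/\epsilon$ and $h=1/N$. Let $\tilde f$ denote oracle values with error at most $h^2/4=2^{-12}\epsilon^2$. For $0\le i,t\le N$, define

$$a(i,t)=2\Big((N+1)^2\big\lfloor 4\tilde f(ih,th)/h^2\big\rfloor+(N+1)t+i\Big).$$

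These are distinct even integers, and $|a(i,t)|<H$ for a fixed integer $H=O(N^4)$. *Row $t$* is the array

$$\big(-H,\ H,\ a(0,t),\dots,a(N,t),\ 2H\big),$$

indexed by $-2,\dots,N+1$. We call $0,\dots,N$ the grid positions.

For $0\le t<N$, *phase $t$* starts with row $t$ and ends with row $t+1$. It treats $i=0,\dots,N$ in turn and spends $H$ moves on each. After the $j$-th move, entry $i$ has traveled a distance $2j-1$ from $a(i,t)$ toward $a(i,t+1)$, stopping on arrival. Throughout the phase, grid position $i$ has the sign of $a(i,t+1)-a(i,t)$. The other three positions have sign $+$.

Concatenating the phases gives signed arrays $(A_k,s_k)$ for $0\le k\le S$, where $S=\mathrm{poly}(N)$. Between two phases, only the signs change. Within a phase, at most one entry changes per move. It moves in the direction of its sign and passes at most one other entry.

Each entry and sign depends on at most two values of $\tilde f$. Each interval query reduces to $O(1)$ entries and two *grid line searches*, meaning interval queries on a row.

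We call $(k,i)$ a *defect* if the grid position $i$ is a peak or pit of $A_k$ and one of the following holds:

1. $s_{k'}(j)\ne s_k(i)$ for some grid position $j$ and index $k'$ with $|j-i|\le1$ and $|k'-k|\le1$;
2. $k=0$ and $s_k(i)=-$;
3. $k=S$ and $s_k(i)=+$.

Its *location* is $(ih,1)$ in case 3. Otherwise it is $(ih,th)$, where $t$ is the phase of $k$.

**The scheme.** The states are the triples $(k,p,q)$, together with $v_0$. We set $\Psi(v_0)=3H(S+1)$ and

$$\Psi(k,p,q)=(S+1)\big(A_k(p)-A_k(q)\big)+\begin{cases}S-k&\text{if $(p,q)$ is a shrinking bar of }A_k,\\ k&\text{if $(p,q)$ is a growing bar of }A_k.\end{cases}$$

All other triples have infinite merit.

> **Algorithm 1: One step of bar descent**
>
> **From $v_0$:** Find the partner $q$ of position $-1$ in $A_S$. If $(S,q)$ is a defect, return its location. Otherwise return $(S,-1,q)$.
>
> **From $(k,p,q)$:**
> 1. If $(k,p)$ or $(k,q)$ is a defect, return its location.
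> 2. Put $k'=k+1$ if the bar is shrinking and $k'=k-1$ if it is growing.
> 3. For each $i\in\{p,q\}$ that has a partner $i'$ in $A_{k'}$, list that bar of $A_{k'}$. Also list the bar of $A_k$ containing $i'$, if there is one.
> 4. Return the listed state of least merit.

### 4.2 Convergence Analysis

The first lemma shows that a shrinking bar always has a suitable successor.

**Lemma 4.2.** *Let $A'$ arise from a signed array $A$ by moving one entry in the direction of its sign, past at most one other entry. Let $(p,q)$ be a shrinking bar of $A$ with length $\ell$. Suppose that if two adjacent entries change order and one of them is $p$ or $q$, then they have the same sign. Then at least one of the following holds:*

*(a) $A'$ has a shrinking bar of length at most $\ell$ containing $p$ or $q$.*

*(b) $A$ has a growing bar of length less than $\ell$ containing the $A'$-partner of $p$ or of $q$.*

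*Proof.* We use one observation repeatedly:

(∗) Whether a pair is a bar depends only on comparisons that involve a member of the pair.

If $(p,q)$ remains a bar, its length does not increase and (a) holds. Suppose it does not remain a bar. By (∗), two entries change order and one of them is $p$ or $q$. No other value lies between these two entries. They cannot be $p$ and $q$ together, since $p,q$ would then be adjacent with opposite signs.

By reversing and negating if necessary, we may assume that $p$ changes order with some $p'\ne q$. Then $q$ is still a pit. By (∗) and Lemma 4.1, its $A'$-partner must be $p'$.

*Case $s(p')=-$.* The higher of the two entries moved down, so $A'(p')\le A(p)$. Thus $(p',q)$ satisfies (a).

*Case $s(p')=+$.* Now $A(p)>A(p')$ and $A'(p)<A'(p')$. The positions $p,p'$ are not adjacent, so $A$ and $A'$ have the same peaks and pits.

The position $q$ cannot lie between $p$ and $p'$. If it did, walk in $A'$ from $q$ toward $p$. The first entry outside $[A'(q),A'(p')]$ would be the witness $l$ of the old bar, which lies below $A'(q)$. But the bar $(p',q)$ requires this entry to lie above $A'(p')$.

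Hence the positions between $p$ and $p'$ lie between $q$ and one of its two partners. Their entries are therefore above $A(q)$ and below $A(p')$. They form one side of the interval $J$ for the peak $p'$ of $A$. By the proof of Lemma 4.1, the $A$-partner $q'$ of $p'$ satisfies

$$A(q')>A(q).$$

By (∗), the $A'$-partner of $q'$ is $p$ or $p'$. It must be $p$, since $p'$ is paired with $q$. If $s(q')=+$, then $(p,q')$ satisfies (a). If $s(q')=-$, then $(p',q')$ satisfies (b). □

**Lemma 4.3.** *Under Assumption 2.1, the location of a defect is $\epsilon$-stationary.*

*Proof.* See Appendix A. □

**Theorem 4.4.** *For the planar problem under Assumption 2.1, Algorithm 1 and $\Psi$ form a descent scheme using $O(b)$ value queries and grid line searches per step or merit evaluation. In particular, the problem is in PLS when grid line search is supplied.*

*Proof.* The query bound follows from Lemma 4.1, and all arithmetic uses $O(b)$ bits. By Lemma 4.3, it suffices to show that the merit decreases whenever no defect is returned.

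Every pit is a grid position. Position $-1$ is a peak with sign $+$. If its partner in $A_S$ is not a defect, that partner has sign $-$. The resulting bar is growing and has merit below $\Psi(v_0)$.

Now consider a state $(k,p,q)$ of finite merit with no defect at $p$ or $q$. Conditions 2 and 3, applied to $q$, give $0\le k'\le S$.

Suppose the bar is shrinking. If $k$ and $k'$ lie in different phases, the array is unchanged, and condition 1 shows that the signs of $p,q$ are unchanged. The merit drops by one.

If they lie in the same phase, condition 1 gives the hypothesis of Lemma 4.2, because only grid entries change order. In case (a), the length does not increase and $S-k$ decreases. In case (b), the length drops by at least one, which outweighs any change in the second term of $\Psi$. In either case, the bar is listed in step 3.

For a growing bar, reverse time and negate all signs. □

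### 4.3 Separation from PPAD

A line search may inspect exponentially many points, so it cannot in general be simulated with few queries. It can, however, be simulated against partial matchings once part of the input is fixed.

**Theorem 4.5.** *For all sufficiently large $m$, every reduction from $\mathrm{PHP}_m$ to the planar problem with depth $d$ and precision $2^{-12}\epsilon^2$ satisfies*

$$\max\{d,\ \log_2(1/\epsilon)\}>m^{1/20}.$$

*Hence the planar problem is not PPAD-hard under black-box reductions.*

*Proof.* Suppose $d,b\le m^{1/20}$. Every entry and sign of the sweep is computed by at most $2d$ queries to the input.

*Step 1: simulating interval queries.* Fix an index $k$, an interval $J$ and an integer $c$ with $|c|\le2H+1$. Form the family of matchings with at most $2d$ edges that determine an entry $A_k(i)\ge c$ for some $i\in J$. Form the analogous family for $\le c$. There are $2^{O(b)}$ families in total. Apply Lemma 3.1 with $r=O(d+b)$ to obtain $\rho$ and the trees.

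To simulate a maximum over $J$, evaluate one entry and then use the trees in a binary search on $c$. The search ends with a determined entry $A_k(i)\ge c$ and a report that no extension determines an entry at least $c+1$. Return $i$. This answer has the following property:

(†) If $\sigma\supseteq\rho$ determines the simulated query, then every extension of $\sigma$ that determines $A_k(j)$, for $j\in J$, gives $A_k(j)\le A_k(i)$.

Treat minima in the same way. Substitute these simulations into the merit and step procedures, keeping their $O(b)$ limits on the number of calls. Both become decision trees of depth at most

$$D=O\big(b^2(d+b)\big)=o(m^{1/6}).$$

All matchings below have $O(D)$ edges outside $\rho$. We can therefore always answer a new query by choosing a free partner.

*Step 2: a state of least merit.* Consider pairs $(\sigma,v)$ such that $\sigma\supseteq\rho$, $|\sigma\setminus\rho|\le D$, and $\sigma$ determines a finite simulated merit for $v$. The pair $(\rho,v_0)$ qualifies. Choose a pair of least merit. Extend $\sigma$ to determine the simulated step from $v$ and the merit of any returned state.

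We claim that the step returns the location of a defect. Suppose it does not. All interval queries in these computations concern $A_k$ and $A_{k'}$, or only $A_S$ if $v=v_0$.

Let $P$ contain every position that was read, used as an interval endpoint or returned as an answer. Add the three non-grid positions, the positions $0$ and $N$, and the moving position together with its neighbors. Then $|P|=O(b)$. Extend $\sigma$ to determine both signed arrays on $P$.

Fill each gap between consecutive positions of $P$ with real values interpolating strictly monotonically between its ends. Use the same values in both arrays and give them arbitrary signs. Choose them distinct from all other entries and outside the closed interval traversed by the moving entry. This is possible because that interval contains at most one of the two end values of any gap.

On an interval with endpoints in $P$, each completed array attains its extrema in $P$. By (†), every simulated answer is therefore correct for the completed arrays. These arrays are either equal or differ by one move, in the direction of its sign, past at most one entry.

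The decrease proved in Theorem 4.4 uses only this relation, the defect tests actually performed, and the integrality of the entries read. Thus the step returns a state of smaller simulated merit. Keep only $\rho$ and the at most $D$ edges used to evaluate that merit. This contradicts minimality and proves the claim.

*Step 3: the reduction fails.* Let $\mathbf z$ be the returned location. Extend $\sigma$ to determine the reduction's output tree at $\mathbf z$, and then to match the vertex which that tree returns. Complete $\sigma$ arbitrarily to an input $I$.

The defect test reads only entries and signs, so the defect is genuine for $f_I$. By Lemma 4.3, $\mathbf z$ is $\epsilon$-stationary. Yet the returned vertex is matched, so it is not a solution of $I$. This contradicts Definition 2.4. □

**Corollary 4.6.** *Under Assumptions 2.1 and 2.2, with $n_x$, $n_y$ and $1/\mu$ polynomial in the instance size, problem (1) is not PPAD-hard under black-box reductions.*

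*Proof.* Let $g(x_1,y_1)=\min_{\bar{\mathbf x}}\max_{\bar{\mathbf y}}f$. By strong monotonicity, the inner saddle point is $\mu^{-1}$-Lipschitz in $(x_1,y_1)$. The envelope theorem then shows that $g/(1+\mu^{-1})$ satisfies Assumption 2.1.

Projected gradient descent-ascent with step $\mu$ contracts the inner problem by a factor $\sqrt{1-\mu^2}$. Using finite differences for gradients, it computes the inner saddle point and $g$ to $p$ bits with $\mathrm{poly}(n_x,n_y,\mu^{-1},p)$ values of $f$.

A $(\mu\epsilon/4)$-stationary point of $g/(1+\mu^{-1})$, together with an accurate inner solution, is $\epsilon$-stationary for $f$. So a black-box reduction to (1) would give one to the planar problem. □

## 5 SEPARATION FROM PLS

We now show that line search cannot be dropped from Theorem 4.4. In this section, a query may reveal the entire germ of $f$ at a point, including all derivatives.

The hard instances have one rising valley whose end contains all the stationary points. A thin falling slit in its floor turns such a valley into a decoy with no stationary point. A few queries cannot certify that a slit is absent.

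### 5.1 Hard Instances

Fix an integer $w\ge2$ and put

$$T=2w+1,\quad K=(w+2)^2,\quad Y=4T+2,\quad \zeta=\frac1{40w},\quad \Theta=\Big\{\frac{i}{10w}:0\le i\le w\Big\}.$$

We work on $[-1,TK+1]\times[0,Y]$ and rescale at the end. For $1\le j\le T$, *stage $j$* is the time interval $[4j-3,4j+1]$.

**Profiles.** Let $\chi$ equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and equal $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. Define the smooth functions

$$\phi(u)=\chi(\tfrac32-4|u|),\qquad \omega(u)=\chi(5-16|u|),\qquad \psi(u)=(1-u^2)\phi(u).$$

For $\theta\in\Theta$, write $\tau=(u-\theta)/\zeta$ and set

$$\begin{aligned}
D_1&=2\big(1-(u-\theta)^2\big)\phi(u), & D_2&=\phi(u)+\psi(\tau),\\
D_3&=\big(1-(u-\theta)^2\big)\phi(u)+\psi(\tau), & s_\theta&=-1+2\omega(u)-2\omega(\tau).
\end{aligned}$$

The $w+1$ *slots* $|u-\theta|\le\zeta$ are disjoint and lie in the region where $\phi=1$. Outside its slot,

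$$(D_2,s_\theta)=(\phi,\,-1+2\omega).\tag{2}$$

**Configurations.** A configuration $C$ consists of shifts $c_1,\dots,c_T\in\{0,\dots,K\}$ and a set of *decoys* $(\ell,j,\theta)$. Here the $\ell$ are distinct nonzero integers, $1\le j\le T$, $\theta\in\Theta$, and

$$0\le \ell+c_1+\dots+c_j\le jK.\tag{3}$$

Introduce the moving coordinate

$$\xi=x-\sum_{j=1}^Tc_j\,\chi(y-4j+3).$$

*Lane $\ell$* is the set where $u=\xi-\ell$ lies in $[-\frac12,\frac12)$. We define a depth $D$ and a smooth sign function $s$ in each lane.

- Lane $0$ has $(D,s)=(\phi,-1+2\omega)$ at all times.
- Any other lane without a decoy has $(D,s)=(0,-1)$.
- The lane of a decoy $(\ell,j,\theta)$ follows the schedule below. On each intervening interval $[t,t+1]$, we interpolate with weight $\chi(y-t)$.

| Time $y$ | $\le4j-2$ | $4j-1$ | $4j$ | $[4j+1,\,Y-1]$ | $Y$ |
|---|---|---|---|---|---|
| $(D,s)$ | $(0,-1)$ | $(D_1,-1)$ | $(D_1,s_\theta)$ | $(D_2,s_\theta)$ | $(D_3,s_\theta)$ |

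Finally, let $R(x)=\int_0^{|x|}\chi(16t-5)\,dt$ and set

$$F=-D+(1-\chi(y))R(x),\qquad f_C=F+\delta\,y\,s .$$

The *terminal zone* $Z(C)$ is the part of lane $0$ with $y\ge Y-1$.

### 5.2 Lower Bound

**Lemma 5.1.** *There are an absolute constant $c_0$, and numbers $\delta,M>0$ depending only on $w$, with the following property. After rescaling the rectangle to $[0,1]^2$, every $f_C/M$ is $C^\infty$, satisfies Assumption 2.1, has a 1-Lipschitz Hessian, and has no $w^{-c_0}$-stationary point outside $Z(C)$.*

*Proof.* See Appendix B. □

The next lemma says that the terminal zone can always escape.

**Lemma 5.2.** *Let $Q$ be a set of at most $w$ points outside $Z(C)$, and let $\mathbf z$ be any point. There is a configuration $C'$ such that $f_{C'}=f_C$ near $Q$ and $Z(C')$ is disjoint from $Q\cup\{\mathbf z\}$.*

*Proof.* Each point meets at most two stages, so some stage $j$ contains no point of $Q$. Likewise, some slot $\theta$ of lane $0$ contains no point of $Q$ at any time.

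Let $\mathcal L$ consist of $0$ and the lanes that meet $Q\cup\{\mathbf z\}$. Delete all decoys outside $\mathcal L$. This changes nothing near $Q$. Since $|\mathcal L-\mathcal L|\le K$, we can choose $c_j'\in\{0,\dots,K\}$ such that

$$e=c_j'-c_j\notin\mathcal L-\mathcal L .$$

Keep the other shifts. Before stage $j$, old lane $\ell$ coincides with new lane $\ell$. After stage $j$, it coincides with new lane $\ell-e$. The decoys of $C'$ are:

1. every remaining old decoy $(\ell,i,\theta')$ with $i<j$;
2. $(\ell-e,\max\{i,j\},\theta')$ for every remaining old decoy $(\ell,i,\theta')$;
3. the new decoy $(-e,j,\theta)$.

Their lanes are distinct and nonzero, because $\mathcal L$ and $\mathcal L-e$ are disjoint and $0\in\mathcal L$. Condition (3) holds because the change in $c_j$ cancels the change of lane, and each further stage adds at most $K$.

Points of $Q$ before stage $j$ lie in lanes of $\mathcal L$, whose contents are unchanged up to that stage. For points after stage $j$, item 2 reproduces every old nonzero lane of $\mathcal L$. Points of $Q$ in old lane $0$ avoid the slot $\theta$ and have $y<Y-1$. By (2), item 3 reproduces their neighborhoods.

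Finally, $Z(C')$ lies in old lane $e$, and $e\notin\mathcal L$. □

**Theorem 5.3.** *There is a constant $c>0$ such that, for all sufficiently small $\epsilon$, every descent scheme for the planar problem has $d\ge\epsilon^{-c}$. This holds even for $C^\infty$ objectives with 1-Lipschitz Hessian and queries that return germs. Hence the planar problem has no black-box reduction to PLS or CLS.*

*Proof.* Put $w=\lfloor\epsilon^{-1/c_0}\rfloor$ and suppose $3d\le w$. Identify each $C$ with its rescaled instance. Call $(C,v)$ *safe* if the merit of $v$ on this instance is finite and its evaluation makes no query in $Z(C)$.

Evaluate the merit of $v_0$, applying Lemma 5.2 before each query with $Q$ equal to the set of earlier queries. Earlier answers are preserved, so we obtain a safe pair.

Given a safe pair $(C,v)$, start with the queries made by its merit evaluation. Run the step from $v$, again applying Lemma 5.2 before each query. If the step returns a point, one more application gives a consistent instance whose terminal zone misses that point. By Lemma 5.1, the point is not $\epsilon$-stationary for that instance, which is impossible.

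So the step returns a state $v'$. Evaluate its merit in the same way. At most $3d$ points have been used, and the final configuration $C'$ agrees with all the answers. Thus $(C',v')$ is safe, and its merit is smaller than that of $(C,v)$ by at least one.

We can now retain only the queries of this last evaluation and repeat indefinitely. This contradicts the nonnegativity of the merit. □

The theorem extends to all $n_x,n_y\ge1$ under Assumption 2.2. It suffices to halve the planar instance and add $\frac\mu2(\|\bar{\mathbf x}\|^2-\|\bar{\mathbf y}\|^2)$ with $\mu=1/(n_x+n_y)$.

## 6 CONCLUSION

In the black-box model, minimax optimization with scalar players is equivalent neither to smooth minimization nor to fixed-point computation. Low dimension supplies a quantity that decreases, the length of a bar. Evaluating it requires global information about one block, and derivatives of any order cannot replace that information. Thus exact treatment of a small block, which improves convergence rates in [17], changes the complexity class once convexity is removed. Our results concern high accuracy and black-box reductions. It would be interesting to find other natural problems equivalent to the planar problem.

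## A THE PROOF OF LEMMA 4.3

*Proof.* Put $\lambda=h^2/(8(N+1)^2)$. The definition of $a$ gives $|\lambda a(i,t)-f(ih,th)|\le h^2/2$.

Let $\mathbf z=(ih,th)$ be the location of the defect, with $t=N$ in case 3, and write $\nabla f(\mathbf z)=(g_x,g_y)$. For grid offsets $|\alpha|\le1$ and $|\beta|\le2$, Taylor's inequality gives

$$\big|\lambda a(i+\alpha,t+\beta)-f(\mathbf z)-h(\alpha g_x+\beta g_y)\big|\le3h^2.\tag{4}$$

Each sign in the definition of the defect is therefore the sign of a number within $6h^2$ of $hg_y$. In case 1, this yields $|g_y|\le6h$. In case 2, we have $y=0$ and $g_y\le6h$. In case 3, we have $y=1$ and $g_y\ge-6h$. So the maximizer's condition holds.

In case 1, the entries of $A_k$ lie between those of rows $t$ and $t+1$. In the other two cases, $A_k$ is row $t$. In every case, (4) gives

$$|\lambda A_k(i+\alpha)-f(\mathbf z)-h\alpha g_x|\le9h^2$$

for grid positions with $|\alpha|\le1$.

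If $0<i<N$, the two differences adjacent to the extremum have opposite signs, so $|g_x|\le18h$. If $i$ is $0$ or $N$, it is a pit because its non-grid neighbor is larger. Then $g_x\ge-18h$ at $x=0$, or $g_x\le18h$ at $x=1$. Since $18h<\epsilon$, the minimizer's condition holds as well. □

## B THE PROOF OF LEMMA 5.1

*Proof.* All profiles equal $(0,-1)$ for $|u|\ge3/8$, and $\chi$ is flat at $0$ and $1$. Hence $F$ and $s$ are smooth. By (3), $(D,s)=(0,-1)$ whenever $x\notin[-3/8,TK+3/8]$.

Let $\Lambda$ be a sufficiently large fixed power of $w$. In particular, it bounds $Y$ and all derivatives of $F$ and $s$ up to order three. Subscripts $x,y$ denote partial derivatives.

*Step 1: the profiles.* Within a decoy lane, define the closed sets

$$U=\{|u|\le\tfrac5{16},\ |\tau|\ge\tfrac14\},\qquad V=\{|u|\ge\tfrac14\}\cup\{|\tau|\le\tfrac5{16}\}.$$

They cover the lane. We have $s_\theta=-1$ outside $U$ and $s_\theta=1$ outside $V$. The following facts hold with absolute implied constants.

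(i) *Each $D_i$ is nondecreasing for $u\le\theta$ and nonincreasing for $u\ge\theta$.* The same is true of all their nonnegative factors and summands. Thus derivatives do not cancel in convex combinations.

(ii) *We have $D_1\ge D_2\ge D_3$.* The second inequality is immediate. Outside the slot, the first follows from $|u-\theta|\le1/2$ on the support of $\phi$. Inside the slot, $D_1-D_2\ge\tau^2-2\zeta^2\tau^2\ge0$.

(iii) *On $U$, both $|D_1'|$ and $|D_3'|$ are $\Omega(\zeta)$.* Each is at least $2|u-\theta|\phi(u)$.

(iv) *On $V$, we have $D_1-D_3=O(\zeta^{-1})|D_i'|$ for each $i$. On $U\cap V$, each $|D_i'|$ is $\Omega(\zeta)$.* For $|u|\ge1/4$, use $\chi'\ge4\chi$ on $[0,1/2]$ to obtain

$$D_1-D_3\le\phi,\qquad |D_i'|\ge\tfrac34|\phi'|\ge12\phi .$$

For $|\tau|\le5/16$, we have $D_1-D_3\le1-\psi(\tau)=O(|\tau|)$. There also $|D_1'|=4\zeta|\tau|$, while $|D_2'|$ and $|D_3'|$ are at least $2|\tau|\phi(\tau)/\zeta$.

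*Step 2: a pointwise alternative.* We claim that every point satisfies one of the following:

- **(R1)** $|F_x|\ge1/\Lambda$.
- **(R2)** $s$ is identically $1$ or identically $-1$ nearby, and $sF_y\ge-\Lambda|F_x|$.

It suffices to check this in the coordinates $(\xi,y)$. Changing back alters $F_y$ by $O(K)|F_x|$, which is absorbed by enlarging $\Lambda$.

Outside the decoys, (R1) holds in lane $0$ for $1/4\le|u|\le5/16$. For $|u|<1/4$ in lane $0$, we have $s=1$ and $F_y=0$. Everywhere else, $s=-1$ and $F_y\le0$. These statements include the initial interval $y\in[0,1]$.

Now consider a decoy $(\ell,j,\theta)$.

- For $y<4j-1$, we have $s=-1$ and $F_y\le0$.
- For $4j-1\le y\le4j$, fact (iii) gives (R1) on $U$. Outside $U$, we have $s=-1$ and $F_y=0$.
- For $y>4j$, we have $s=s_\theta$, and (ii) gives $0\le F_y=O(D_1-D_3)$. Thus (R2) holds outside $V$. Facts (i) and (iv) give (R2) outside $U$ and (R1) on $U\cap V$.

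This proves the claim.

We need two further facts near the time boundaries. If $y\le1/4$, then (R1) holds for $|x|\ge1/4$, because $|F_x|=|\phi'(x)|+(1-\chi(y))|R'(x)|$ is bounded below there. If $y\ge Y-1/4$, each decoy has weight at least $1/2$ on $D_3$, so (R1) holds on $U$. Consequently, at any point outside $Z(C)$ where (R1) fails,

$$s=-1\ \Rightarrow\ y>\tfrac14,\qquad s=1\ \Rightarrow\ y<Y-\tfrac14.\tag{5}$$

*Step 3: excluding stationary points.* Put $\delta=1/(2\Lambda^3)$ and $\gamma=\delta/(2\Lambda)$. We show that, outside $Z(C)$, one player has a feasible move of length $1/4$ with first-order improvement rate at least $\gamma$.

First suppose $x$ is within $1/4$ of an end of its range. There $f_C=(1-\chi(y))R(x)-\delta y$. If $y\ge1/4$, the maximizer gains at rate at least $\delta$ by decreasing $y$. Otherwise, the minimizer gains at rate at least $1/2$ by moving inward.

At all other points, the minimizer can move in both directions. We may therefore assume $|\partial_xf_C|<\gamma$. Then (R1) fails, since it would give

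$$|\partial_xf_C|\ge\frac1\Lambda-\delta Y\Lambda\ge\frac1{2\Lambda}.$$

So (R2) holds, $\partial_xf_C=F_x$, and

$$s\,\partial_yf_C=sF_y+\delta\ge\delta-\Lambda\gamma=\delta/2 .$$

By (5), the maximizer can move a distance $1/4$ in direction $s$.

Hence no point outside $Z(C)$ is $(\gamma/5)$-stationary. The stationarity inequalities are invariant under affine rescaling of each coordinate. After rescaling to the unit square, division by a suitable $M=w^{O(1)}$ bounds the function and its first three derivatives by one. Since $\gamma/(5M)\ge w^{-c_0}$ for an absolute constant $c_0$, the lemma follows. □
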